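\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ff}{\mathcal{F}^{\mathrm{f}}}
\newcommand{\Fa}{\mathcal{F}^{\mathrm{a}}}
\newcommand{\Fz}{\mathcal{F}^{0}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Exact Minimax Risk of Variation-Constrained\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
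\maketitle

\begin{abstract}
Consider networks of depth $L$ and unrestricted width in which the weights entering each neuron have $\ell_1$ norm at most $V$. Li and Ding proved that, for smooth sigmoidal activations, least squares learns such a network from $n$ observations with mean squared error $O(n^{-1+2\delta})$ for every $\delta>0$. We determine the true rate. For activations that are bounded and analytic in a strip, the error in input dimension $d$ is $O((\log n)^d/n)$, for any input distribution on the cube and any noise of finite variance. For the logistic activation no estimator has a better order. When the biases are free, the design is regular and the noise is Gaussian with variance $\tau^2$, the minimax risk is asymptotic to $\tau^2(\kappa\log n)^d/(d!\,n)$, where $\kappa$ is an explicit function of $V$ and $L$, and least squares attains this constant. We also locate a transition in the dimension: the minimax risk is $n^{-1+o(1)}$ when $d\ll\log n$, but $n^{-1/2+o(1)}$ when $d\gg\log n$ and $\log d=n^{o(1)}$. Finally, we show that under smoothness alone the dependence on $n$ in the bound of Li and Ding cannot be improved.
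\end{abstract}

\section{Introduction}\label{sec_intro}

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent draws from the regression model
\[
y_i=f_*(x_i)+\varepsilon_i,
\]
where the inputs have a common law $\mu$ on a cube in $\R^d$. An estimate $f$ is judged by its squared $\ell_2$ risk $\int(f-f_*)^2\,d\mu$. Li and Ding~\cite{LD} took $f_*$ to be a network of depth $L$ and arbitrary width, with a smooth sigmoidal activation and with $\ell_1$ norm at most $V$ at every neuron. Their main theorem bounds the squared risk of least squares over this class by a multiple of
\begin{equation}\label{eq_LD}
V^{2+\delta+(L-1)d}\,n^{-1+2\delta}
\end{equation}
for each $\delta>0$. Their accompanying lower bound, for two layers and Gaussian inputs, has order $1/n$. This leaves the following question open.

\textit{What exactly is the risk of learning a variation-constrained network, and for which input dimensions is it nearly parametric?}

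\subsection{Background on norm-constrained deep networks}

Risk bounds in terms of the variation of a two-layer network go back to Barron~\cite{Barron}. For deep networks, norm-based complexity bounds give squared risks of order about $n^{-1/2}$, with little or no dependence on width and dimension~\cite{BM,NTS,GRS,BK}. Nakhleh and Nowak~\cite{NN} recently obtained Rademacher and entropy bounds for deep variation spaces with general activations. Klusowski and Barron~\cite{KB} proved lower bounds for two-layer classes, in the form of fractional powers of $d/n$ or $(\log d)/n$.

Analyticity of the activation has been used for approximation by Mhaskar~\cite{Mhaskar} and for improper learning by Zhang, Lee and Jordan~\cite{ZLJ}. Wang, Wang and Ziyin~\cite{WWZ} used it, under a condition on the radius of the input domain, to compress a fixed deep network to width $O(\log^d(1/\epsilon))$ at accuracy $\epsilon$. These works do not determine the minimax risk of the class in~\cite{LD}, for which we know of no stated rate better than~\eqref{eq_LD}.

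\subsection{Related results on regression with analytic functions}

The metric entropy of a ball of analytic functions has order $\log^{d+1}(1/\epsilon)$~\cite{KT}. The minimax regression rate over such a ball is $(\log n)^d/n$; see Lai, Sun and Wang~\cite[Theorem 4]{LSW}, who nearly attain it with ReLU networks. Exact constants for classical analytic classes were found by Golubev, Levit and Tsybakov~\cite{GLT} and by Guerre and Tsybakov~\cite{GT}.

Once networks are known to be analytic on a common domain, the entropy bound of~\cite{KT} can be inserted into the argument of~\cite{LD}. This gives a rate with some power of $\log n$ in place of $n^{2\delta}$. It does not give the right power, the constant, or any lower bound, since the networks could occupy a very small part of an analytic ball.

\subsection{Main contributions}

We obtain four results.

First, for analytic activations we replace the factor $V^\delta n^{2\delta}$ in~\eqref{eq_LD} by $(\log n)^d$, under a weaker noise assumption. For the logistic activation, which is the example treated in~\cite{LD}, we prove a matching lower bound. Thus the parametric rate is unattainable.

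Second, for logistic networks with free biases we find the exact asymptotic minimax risk at every depth, and show that least squares attains it. The upper bound holds with the same constant when biases are charged to the $\ell_1$ budget, as in~\cite{LD}. For that class it is sharp up to a factor $c_0^d$, where $c_0$ is an absolute constant. We know of no earlier exact minimax constant for deep networks of unrestricted width.

Third, we show that the nearly parametric rate persists when $d=o(\log n)$ and fails once $d$ is of order $\log n$.

Fourth, we show that a restriction on the activation is necessary for any improvement of~\eqref{eq_LD} in $n$ beyond $n^{-1+o(1)}$.

The main technical step is to identify the largest strip on which all networks in the class are holomorphic, together with one network of width two that has a pole on its boundary. Ridge functions built from this network generate as many estimable directions, to leading order, as all bounded holomorphic functions on the strip. An eigenvalue theorem of Widom~\cite{Widom} counts these directions.

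Section~\ref{sec_form} sets up the problem. Section~\ref{sec_main} treats fixed dimension, and Section~\ref{sec_dim} treats growing dimension. Section~\ref{sec_conc} lists what remains open.

\section{Problem Formulation}\label{sec_form}

\subsection{Notation}

We normalize the input domain to $\X=[-1,1]^d$. The norm of $L_2(\mu)$ is $\|\cdot\|$, and $\|\cdot\|_{L_p}$ refers to Lebesgue measure on $\X$. We write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|_n$, identifying a function with its values at $x_1,\ldots,x_n$. The space $\Pol_k$ of real polynomials of total degree at most $k$ has dimension $\binom{d+k}{k}$. The Fourier transform is $\widetilde g(\omega)=\int g(x)e^{-i\omega^\top x}dx$, where elements of $L_2(\X)$ are extended by zero. The letters $\xi_i$ and $\gamma_i$ denote independent uniform signs and standard Gaussians. Positive constants $c,C$ may change from line to line and never depend on $n$ or $f_*$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

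\subsection{Data generating process}

\begin{assumption}\label{ass_noise}
The $\varepsilon_i$ are IID, independent of the inputs, centered, and satisfy $\E\varepsilon_i^2\le\tau^2$.
\end{assumption}

Put $\tau_n=\E\max_{i\le n}|\varepsilon_i|$, so that $\tau_n\le\tau\sqrt n$. The condition $\tau_n=O(\tau\log n)$ of~\cite{LD} is not imposed. Exact constants and lower bounds will use the following condition on the design.

\begin{assumption}\label{ass_design}
The law $\mu$ has a density on $\X$ that is bounded and bounded away from zero.
\end{assumption}

\subsection{Deep neural network model class}

Fix $L\ge2$. A network $f$ is defined by $o_0=x$ and
\[
o_{l,j}=\sigma(w_{l,j}^\top o_{l-1}+b_{l,j})\quad(1\le l\le L-1),\qquad f(x)=w_L^\top o_{L-1}.
\]
Each hidden layer may have any finite number of neurons $j$.

\subsection{Activation function}

\begin{assumption}\label{ass_act}
There are $0<a_0\le1\le B$ such that $\sigma:\R\to\R$ extends holomorphically to $\{|\im z|<3a_0\}$, with $|\sigma|\le B$ there.
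\end{assumption}

Examples are the logistic function $1/(1+e^{-z})$, $\tanh$, $\arctan$ and the Gaussian distribution function. We call $\sigma$ a \emph{smooth sigmoid} if it meets the assumption of~\cite{LD}: it tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and each of its derivatives is bounded.

\subsection{Variation-constrained networks}

Let $V\ge1$, and require $\|w_{l,j}\|_1\le V$ and $\|w_L\|_1\le V$. Three treatments of the biases give three classes $\Fz\subset\Fa\subset\Ff$.
\begin{itemize}
\item In $\Fz$ all biases are zero.
\item In $\Fa$ the biases are absorbed into the weights as in~\cite{LD}. That is, a network without biases is applied to the input $(x,\sigma(0))$. Zero-weight neurons supply the constant $\sigma(0)$ in later layers. If $\sigma(0)=1/2$, this allows a bias $b$ at any neuron with $\|w\|_1+2|b|\le V$.
\item In $\Ff$ the biases $b_{l,j}\in\R$ are free.
\end{itemize}
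The symbol $\F$ stands for any one of the three. Each class is symmetric under $f\mapsto-f$. Each is convex, because two networks can be placed side by side and their output weights averaged.

\subsection{Training and evaluation}

A minimizer of the empirical loss need not exist, so we let $\hat f_n\in\F$ be any measurable choice with
\begin{equation}\label{eq_lse}
\|y-\hat f_n\|_n^2\le\inf_{f\in\F}\|y-f\|_n^2+1/n.
\end{equation}
Its worst-case risk and the minimax risk are
\[
\W_n(\F)=\sup_{f_*\in\F}\E\|\hat f_n-f_*\|^2,\qquad
\M_n(\F)=\inf_{\check f}\sup_{f_*\in\F}\E\|\check f-f_*\|^2.
\]
The infimum runs over all estimators, which may use $\mu$ and $\tau$. Hence $\M_n(\F)\le\W_n(\F)$.

\section{Main Result}\label{sec_main}

Define
\begin{equation}\label{eq_H}
H_1=\pi,\qquad H_{j+1}=2\arctan(2H_j/V),\qquad H=H_{L-1},\qquad h=H/V.
\end{equation}
With the complete elliptic integral $\mathrm K(r)=\int_0^{\pi/2}(1-r^2\sin^2t)^{-1/2}dt$, put
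\[
\kappa(a)=\frac{\mathrm K\bigl(\tanh\frac{\pi}{2a}\bigr)}{\pi\,\mathrm K\bigl(\sech\frac{\pi}{2a}\bigr)},\qquad a>0.
\]
This function is positive and continuous. Since $\mathrm K(0)=\pi/2$ and $\mathrm K(\tanh u)\sim u$ as $u\to\infty$, we have $a\kappa(a)\to1/\pi$ as $a\to0$.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_noise} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass_act}, there is $C=C(\sigma,d,L)$ such that, for every $\mu$, $V\ge1$ and $n\ge2$,
\[
\W_n(\F)\le C(V^2+\tau^2)\,V^{(L-1)d}\,\frac{(\log n)^d}{n}.
\]
\item[(ii)] Let $\sigma$ be logistic, let Assumption~\ref{ass_design} hold, and fix $d,L,V$. Then
\[
\limsup_{n\to\infty}\frac{n\,\W_n(\F)}{(\log n)^d}\le\frac{\tau^2\kappa(h)^d}{d!}.
\]
\item[(iii)] If in addition the noise is $\mathcal N(0,\tau^2)$ with $\tau>0$, then
\[
\M_n(\Ff)\sim\W_n(\Ff)\sim\frac{\tau^2\kappa(h)^d}{d!}\,\frac{(\log n)^d}{n}.
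\]
\end{enumerate}
\end{theorem}

\begin{remark}[Effective number of parameters]
The risk in (iii) is that of a linear model with $(\kappa(h)\log n)^d/d!$ coefficients. This number depends on neither the width nor the input density. Least squares reaches it with no tuning beyond the constraint itself. For two layers,
\[
\kappa(h)=\frac{\mathrm K(\tanh(V/2))}{\pi\,\mathrm K(\sech(V/2))}.
\]
\end{remark}

\begin{remark}[Dependence on variation and depth]
For fixed $L$, the recursion~\eqref{eq_H} gives $\kappa(h)\sim4\pi^{-2}(V/4)^{L-1}$ as $V\to\infty$. So the factor $V^{(L-1)d}$ in~\eqref{eq_LD} is necessary, while the factor $V^{2+\delta}$ is absent from the leading term.

For fixed $V$, the map in~\eqref{eq_H} is increasing and concave, with expansion $4u/V-16u^3/(3V^3)+O(u^5)$ at zero. Hence $H_j$ has a positive limit if $V<4$, satisfies $H_j\sim\sqrt{6/j}$ if $V=4$, and has order $(4/V)^j$ if $V>4$. As $L$ grows, $\kappa(h)$ therefore has order
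\[
1\quad(V<4),\qquad \sqrt L\quad(V=4),\qquad (V/4)^L\quad(V>4).
\]
In these statements the limit in $n$ is taken first.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We use two lemmas. The first says that the class lies close to linear spaces of small dimension.

\begin{lemma}[Proved in Appendix~\ref{app_approx}]\label{lem_approx}
(a) Under Assumption~\ref{ass_act}, there is $C=C(\sigma,d,L)$ with the following property. If $n\ge2$ and $k\ge CV^{L-1}\log(nV)$, every $f\in\Ff$ is within $n^{-2}$ of $\Pol_k$, uniformly on $\X$.

(b) Let $\sigma$ be logistic and $0<a<h$. There are linear spaces $S_n$ of continuous functions with
\[
\dim S_n\sim\frac{(\kappa(a)\log n)^d}{d!},\qquad
\sup_{f\in\Ff}\inf_{s\in S_n}\|f-s\|_{L_2}\le Cn^{-1/2}.
\]
\end{lemma}

The second converts such an approximation into a risk bound without losing a logarithm.

\begin{lemma}[Proved in Appendix~\ref{app_lse}]\label{lem_lse}
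Let Assumptions~\ref{ass_noise} and~\ref{ass_act} hold. Write each $f\in\F$ as $p_f+r_f$, with $p_f$ in a fixed linear space of dimension $m\ge1$. Suppose that $\E\sup_f\langle\gamma,r_f\rangle_n\le G$ for every fixed choice of $x_1,\ldots,x_n\in\X$. Then, with $C=C(\sigma)$,
\[
\W_n(\F)\le C(V^2+\tau^2)\frac mn+C(V+\tau_n)G.
\]
\end{lemma}

\emph{Part (i).} If $V>n$, the claim follows from $|\hat f_n-f_*|\le2BV$. Otherwise $\log(nV)\le2\log n$. By Lemma~\ref{lem_approx}(a), Lemma~\ref{lem_lse} applies with $m\le C(V^{L-1}\log n)^d$ and $G=n^{-2}$. The bound $\tau_n\le\tau\sqrt n$ finishes this part.

\emph{Part (ii).} Fix $a\in(0,h)$ and $t\in(0,1)$, and put $\Delta=\hat f_n-f_*$. By convexity, $f_*+(1-t)\Delta\in\F$. Using this function in~\eqref{eq_lse} gives $(2t-t^2)\|\Delta\|_n^2\le2t\langle\varepsilon,\Delta\rangle_n+1/n$, and so
\begin{equation}\label{eq_basic}
(1-t)\|\Delta\|_n^2\le\langle\varepsilon,\Delta\rangle_n+\frac1{2tn}.
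\end{equation}
Take $k=O(\log n)$ from Lemma~\ref{lem_approx}(a), and write $\Delta=p+r$ with $p\in\Pol_k$ and $|r|\le2n^{-2}$ on $\X$.

We first bound the right side of~\eqref{eq_basic}. For a finite-dimensional space $S$, let
\[
Z(S)=\sup\{\langle\varepsilon,g\rangle_n:g\in S,\ \|g\|\le1\}.
\]
Expanding in an $L_2(\mu)$-orthonormal basis shows that $\E Z(S)^2\le\tau^2\dim S/n$. Let $s$ be the $L_2(\mu)$-projection of $\Delta$ onto $S_n$. Then $\|s\|\le\|\Delta\|$. Moreover $\|p-s\|\le Cn^{-1/2}$, by Lemma~\ref{lem_approx}(b) and the upper bound on the density. The decomposition $\Delta=s+(p-s)+r$ yields
\begin{equation}\label{eq_noise}
\langle\varepsilon,\Delta\rangle_n\le Z(S_n)\|\Delta\|+Cn^{-1/2}Z(S_n+\Pol_k)+2n^{-2}\|\varepsilon\|_n.
\end{equation}

Next we treat the left side. Let $e_1,\ldots,e_D$ be an $L_2(\mu)$-orthonormal basis of $\Pol_k$. The Legendre polynomial of degree $j$, normalized for the uniform law on $[-1,1]$, has square at most $2j+1$. Expanding in products of these, and using the lower bound on the density, gives $e_j^2\le C(k+1)^{2d}$ on $\X$.

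Let $\mathcal E$ be the event that every entry of the matrix $(\langle e_j,e_{j'}\rangle_n)$ is within $t/D$ of the corresponding entry of the identity. Hoeffding's inequality gives
\[
\mathbb P(\mathcal E^c)\le2D^2\exp\{-cnt^2D^{-2}(k+1)^{-4d}\}\le n^{-2}
\]
for large $n$. On $\mathcal E$ we have $\|p\|_n\ge(1-t)\|p\|$, so $\|\Delta\|_n\ge(1-t)\|\Delta\|-4n^{-2}$. As $|\Delta|\le2V$, this implies $(1-t)^2\|\Delta\|^2\le\|\Delta\|_n^2+Cn^{-2}$.

Combining this with~\eqref{eq_basic} and~\eqref{eq_noise}, we obtain on $\mathcal E$
\[
(1-t)^3\|\Delta\|^2\le Z(S_n)\|\Delta\|+Y,\qquad
Y=Cn^{-1/2}Z(S_n+\Pol_k)+2n^{-2}\|\varepsilon\|_n+\frac C{tn}.
\]
Thus $\|\Delta\|^2\le(1-t)^{-6}Z(S_n)^2+2(1-t)^{-3}Y$ on $\mathcal E$. Since $\E Y=O((\log n)^{d/2}/n)$,
\[
\W_n(\F)\le\frac{\tau^2\dim S_n}{(1-t)^6\,n}+O\Bigl(\frac{(\log n)^{d/2}}n\Bigr).
\]
Let $n\to\infty$, then $t\downarrow0$ and $a\uparrow h$.

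\emph{Part (iii).} Combine (ii) with Proposition~\ref{prop_lower}(a) below.
\end{proof}

We close the section with the lower bounds. They show that $(\log n)^d/n$ is the minimax order under all three conventions for the biases.

\begin{proposition}[Minimax risk lower bounds]\label{prop_lower}
Let $\sigma$ be logistic, let Assumption~\ref{ass_design} hold, and let the noise be $\mathcal N(0,\tau^2)$ with $\tau>0$. Put $\ell(\F)=\liminf_n n\M_n(\F)/(\log n)^d$. There is an absolute constant $c_0>0$ such that, for all $d\ge1$, $L\ge2$ and $V\ge1$,
\[
\text{(a) }\ \ell(\Ff)\ge\frac{\tau^2\kappa(h)^d}{d!},\qquad
\text{(b) }\ \ell(\Fa)\ge\frac{\tau^2(c_0\kappa(h))^d}{d!},\qquad
\text{(c) }\ \ell(\Fz)>0.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

The next result explains why Theorem~\ref{thm_main} asks more of $\sigma$ than~\cite{LD} does. No single factor of size $n^{o(1)}$ can replace $n^{2\delta}$ in~\eqref{eq_LD} for all smooth sigmoids.

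\begin{proposition}[Smoothness alone is not enough]\label{prop_smooth}
Let $\mu$ be uniform and the noise $\mathcal N(0,\tau^2)$ with $\tau>0$. For every positive sequence $a_n=n^{o(1)}$ there is a smooth sigmoid such that, for all fixed $d,L,V$, we have $\M_n(\Fa)\ge a_n/n$ for all large $n$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app_smooth}.
\end{proof}

\section{Result in Growing Dimension and Improvement of the Dependence on $d$}\label{sec_dim}

The constants in~\eqref{eq_LD} and in Theorem~\ref{thm_main}(i) depend on $d$. We now fix $V$ and $L$ and make the role of $d$ explicit.

\begin{theorem}\label{thm_dim}
(i) Under Assumptions~\ref{ass_noise} and~\ref{ass_act}, there are $\rho\in(0,1)$ and $C$, depending only on $\sigma,V,L$, such that for all $n$, $d$, $\mu$ and integers $k\ge0$,
\begin{equation}\label{eq_dim}
\W_n(\F)\le\frac{C(1+\tau^2)}n\binom{d+k}k+C(1+\tau_n)\,\rho^k\sqrt{\frac{\log(2d)}n}.
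\end{equation}

(ii) Let $\sigma$ be logistic, $\mu$ uniform, and the noise $\mathcal N(0,\tau^2)$ with $\tau>0$. Let $d=d_n$, and let $R_n$ be either $\M_n(\F)$ or $\W_n(\F)$.
\begin{enumerate}
\item[(a)] If $d=o(\log n)$, then $R_n=n^{-1+o(1)}$.
\item[(b)] If $d/\log n$ is bounded away from $0$ and $\infty$, then $n^{-1+c}\le R_n\le n^{-1/2-c}$ for some $c>0$ and all large $n$.
\item[(c)] If $d/\log n\to\infty$ and $\log d=n^{o(1)}$, then $R_n=n^{-1/2+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app_dim}.
\end{proof}

\begin{remark}[Two rates reconciled]
In terms of the unsquared risk, Li and Ding contrast their rate $n^{-1/2+\delta}$ with the rate $n^{-1/4}$ of norm-based analyses. Theorem~\ref{thm_dim} shows that both exponents are optimal for the same class, on opposite sides of $d\asymp\log n$. Already at $d=(\log n)^{1.01}$, no estimator improves the exponent $1/4$.
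\end{remark}

\section{Conclusion}\label{sec_conc}

In fixed dimension, variation-constrained logistic networks have minimax squared risk of order $(\log n)^d/n$. With free biases, least squares attains the exact constant. Nearly parametric behavior ends at dimension $\log n$.

Two questions are left open. The exact constants for $\Fa$ and $\Fz$ are not determined here, and neither is the exponent of the risk when $d/\log n$ has a finite positive limit. Like those of~\cite{LD}, our results concern global minimization of the empirical loss and do not address its computation.

\appendices

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem_approx}}\label{app_approx}

\emph{Part (a).} Put $\Lambda=B/a_0\ge1$. Cauchy's estimate gives $|\sigma'|\le\Lambda$ on $\{|\im z|\le a_0\}$, so $|\im\sigma(z)|\le\Lambda|\im z|$ there. Let
\begin{equation}\label{eq_h0}
h_0=a_0V^{-1}(\Lambda V)^{2-L}\le1,
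\end{equation}
and give the network an input $z\in\mathbb C^d$ with $\|\im z\|_\infty<h_0$. The weights and biases are real. By induction, the arguments of $\sigma$ in layer $l\le L-1$ have imaginary part at most $Vh_0(\Lambda V)^{l-1}\le a_0$ in absolute value. So every $f\in\Ff$ is holomorphic on $\{\|\im z\|_\infty<h_0\}$, and $|f|\le BV$ there.

The Bernstein ellipse with parameter $\varrho=1+h_0$ has semi-minor axis $(\varrho-\varrho^{-1})/2<h_0$. Apply Cauchy's estimate after substituting $z_j=(u_j+u_j^{-1})/2$. It shows that the coefficient of $f$ at the product Chebyshev polynomial of multi-degree $\alpha$ is at most $2^dBV\varrho^{-|\alpha|}$ in absolute value. Truncation at total degree $k$ therefore has uniform error at most
\[
2^dBV\varrho^{-k/2}(1-\varrho^{-1/2})^{-d}\le CVh_0^{-d}e^{-kh_0/4}.
\]
Since $h_0^{-1}$ is a constant multiple of $V^{L-1}$, (a) follows.

\emph{Part (b).} The logistic function is $\sigma(z)=\frac12+\frac12\tanh(z/2)$. For real $u$ and $|v|<\pi$,
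\begin{equation}\label{eq_im}
|\im\sigma(u+iv)|=\frac{|\sin v|}{2(\cosh u+\cos v)}\le\frac12\tan\frac{|v|}2.
\end{equation}
Also, $\sigma$ is bounded on every closed strip of half-width less than $\pi$.

Fix $a'\in(a,h)$. Put $v_1=Va'$ and $v_{l+1}=(V/2)\tan(v_l/2)$. By~\eqref{eq_H}, $(V/2)\tan(H_{j+1}/2)=H_j$. Since $v_1<H_{L-1}$, we get $v_l<H_{L-l}\le\pi$ for $l\le L-1$. If $\|\im z\|_\infty\le a'$, then~\eqref{eq_im} shows that the arguments of $\sigma$ in layer $l$ have imaginary part at most $v_l$ in absolute value. Hence the functions of $\Ff$ are holomorphic on $\{\|\im z\|_\infty<h\}$ and uniformly bounded on $\{\|\im z\|_\infty\le a'\}$.

For $f\in\Ff$ let $F(z)=f(z)\exp(-\sum_jz_j^2)$. Shifting the $j$th contour of integration by $-ia'\operatorname{sign}\omega_j$ gives $|\widetilde F(\omega)|\le Ce^{-a'\|\omega\|_1}$, uniformly in $f$. Let $A_a$ and $E_a(\lambda)$ be as in Lemma~\ref{lem_widom}, and let $\nu$ be a unit vector of $L_2(\X)$ orthogonal to $E_a(1/n)$. By Parseval's identity and the Cauchy--Schwarz inequality,
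\[
\Bigl|\int_\X F\nu\Bigr|^2\le\langle A_a\nu,\nu\rangle\int|\widetilde F(\omega)|^2e^{2a\|\omega\|_1}d\omega\le\frac Cn.
\]
So $F$ is within $Cn^{-1/2}$ of $E_a(1/n)$ in $L_2(\X)$. Take $S_n=\{e^{\|x\|_2^2}g:g\in E_a(1/n)\}$. Its dimension is given by Lemma~\ref{lem_widom}. \qed

\subsection{Proof of Lemma~\ref{lem_lse}}\label{app_lse}

We use the offset symmetrization of Liang, Rakhlin and Sridharan~\cite{LRS}. Let $g$ range over $\F-f_*$, so that $|g|\le b:=2BV$. For a random vector $\zeta$, put
\[
Q(\zeta)=\E\sup_g\{4\langle\zeta,g\rangle_n-\|g\|_n^2\}.
\]
For $\Delta=\hat f_n-f_*$, comparison with $f_*$ in~\eqref{eq_lse} gives $\|\Delta\|_n^2\le2\langle\varepsilon,\Delta\rangle_n+1/n$. Thus $\E\|\Delta\|_n^2\le Q(\varepsilon)+2/n$.

Let $x_1',\ldots,x_n'$ be an independent copy of the inputs. We have
\[
g(x_i')^2-3g(x_i)^2=2\{g(x_i')^2-g(x_i)^2\}-\{g(x_i')^2+g(x_i)^2\}.
\]
Jensen's inequality and random exchanges of $x_i$ with $x_i'$ give
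\[
\E\sup_g\{\|g\|^2-3\|g\|_n^2\}\le2\,\E\sup_g\{2\langle\xi,g^2\rangle_n-\|g\|_n^2\}\le2Q(b\xi).
\]
The last step is Lemma~\ref{lem_contr}(a). Therefore
\begin{equation}\label{eq_Q}
\E\|\Delta\|^2\le2Q(b\xi)+3Q(\varepsilon)+6/n.
\end{equation}

Let $\zeta$ be $b\xi$ or $\varepsilon$, and condition on the inputs. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the evaluation vectors of the given $m$-dimensional space. For $g=f-f_*$,
\[
4\langle\zeta,g\rangle_n-\|g\|_n^2\le4\|\Pi\zeta\|_n^2+4\langle\zeta,(I-\Pi)(r_f-r_{f_*})\rangle_n.
\]
Here $\E\|\Pi\zeta\|_n^2\le m\,\E\zeta_1^2/n$, and the term containing $r_{f_*}$ has mean zero. For the remaining term,
\begin{align*}
\E\sup_f\langle\zeta,(I-\Pi)r_f\rangle_n
&\le2\,\E\max_i|\zeta_i|\cdot\E\sup_f\langle\xi,(I-\Pi)r_f\rangle_n\\
&\le\sqrt{2\pi}\,\E\max_i|\zeta_i|\cdot\E\sup_f\langle(I-\Pi)\gamma,r_f\rangle_n\\
&\le\sqrt{2\pi}\,G\,\E\max_i|\zeta_i|.
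\end{align*}
The first inequality uses symmetrization and Lemma~\ref{lem_contr}(a). The second is Jensen's inequality with $\E|\gamma_i|=\sqrt{2/\pi}$. The third is Jensen's inequality again, since $\Pi\gamma$ is centered and independent of $(I-\Pi)\gamma$. Substituting in~\eqref{eq_Q} proves the lemma. \qed

\section{Auxiliary Lemmas}

The results in this appendix are known, or are direct consequences of known results.

\begin{lemma}[Eigenvalue count]\label{lem_widom}
For $a>0$, let $A_a$ be the positive integral operator on $L_2(\X)$, with continuous kernel, defined by
\[
\langle A_a\nu,\nu\rangle=\int_{\R^d}|\widetilde\nu(\omega)|^2e^{-2a\|\omega\|_1}d\omega.
\]
Let $E_a(\lambda)$ be the span of its real eigenfunctions with eigenvalue at least $\lambda$. As $\lambda\downarrow0$,
\[
\dim E_a(\lambda)\sim\{\kappa(a)\log(1/\lambda)\}^d/d!.
\]
\end{lemma}

\begin{proof}
For $d=1$, Widom's theorem~\cite[Theorem II]{Widom} states that the ordered eigenvalues satisfy $\log\lambda_j\sim-j/\kappa(a)$. It is also quoted in~\cite[Eq.~(7)]{GG} for the weight $\sech(2a\omega)$, which is within a factor two of $e^{-2a|\omega|}$. Thus $|\log\lambda_j+j/\kappa(a)|\le\eta j+C_\eta$ for every $\eta>0$.

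For general $d$ the operator is a tensor power, with eigenvalues $\lambda_{j_1}\cdots\lambda_{j_d}$. The number of nonnegative integer vectors with $j_1+\cdots+j_d\le T$ is asymptotic to $T^d/d!$. Let $\lambda\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{lemma}[Two-constants theorem; see {\cite[Section 4.3]{Ransford}}]\label{lem_two}
Let $D$ be an open disc, $I\subset D$ a compact segment of positive length, and $J\subset D$ compact. There is $\theta=\theta(D,I,J)\in(0,1]$ such that every holomorphic $\psi$ with $|\psi|\le M$ on $D$ satisfies $\sup_J|\psi|\le M^{1-\theta}(\sup_I|\psi|)^\theta$.
\end{lemma}

For $U\subset\mathbb C^n$, write $\G(U)=\E\sup_{u\in U}|n^{-1}\sum_i\gamma_iu_i|$.

\begin{lemma}[Contraction]\label{lem_contr}
(a) Let $U\subset\R^n$ be bounded, let $A:U\to\R$ be bounded, and let $g_i$ be real $\Lambda$-Lipschitz functions. Then
\[
\E\sup_{u\in U}\Bigl\{A(u)+\sum_i\xi_ig_i(u_i)\Bigr\}\le\E\sup_{u\in U}\Bigl\{A(u)+\Lambda\sum_i\xi_iu_i\Bigr\}.
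\]
(b) Let $0\in U\subset\Omega^n$ with $\Omega\subset\mathbb C$, and let $g:\Omega\to\mathbb C$ be $\Lambda$-Lipschitz and act coordinatewise. Then $\G(g(U))\le8\Lambda\G(U)+|g(0)|n^{-1/2}$.
\end{lemma}

\begin{proof}
For (a), treat one coordinate at a time and absorb the others into $A$. The average over $\xi_1$ is at most $\frac12\sup_{u,u'}\{A(u)+A(u')+\Lambda|u_1-u_1'|\}$. By symmetry in $u,u'$, the absolute value may be removed.

For (b), subtract $g(0)$. Since $0\in U$, the supremum of the modulus is at most the sum of the suprema of the four processes given by $\pm\re g$ and $\pm\im g$. By the Sudakov--Fernique inequality~\cite[Chapter 3]{LT}, each has expectation at most $\Lambda\,\E\sup_un^{-1}\sum_i(\gamma_i\re u_i+\gamma_i'\im u_i)\le2\Lambda\G(U)$, where $\gamma'$ is an independent copy of $\gamma$.
\end{proof}

For a class $\F$ and $\nu\in L_1(\X)$, define
\[
N(\nu)=\sup_{f\in\F}\Bigl|\int_\X f\nu\Bigr|.
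\]

\begin{lemma}[Minimax lower bound]\label{lem_trees}
Let $\F$ be convex, symmetric and uniformly bounded, and let the noise be $\mathcal N(0,\tau^2)$.

(a) If $f_1,\ldots,f_m\in\F$ satisfy $\|\sum_ju_jf_j\|\ge r\|u\|_2$ for all $u\in\R^m$, then
\[
\M_n(\F)\ge\frac m{n/\tau^2+\pi^2m^2/r^2}.
\]
(b) Let Assumption~\ref{ass_design} hold. If $N(\nu)\ge r\|\nu\|_{L_2}$ on an $m$-dimensional subspace $E\subset L_2(\X)$, the same bound holds with $\pi^2$ replaced by a constant depending only on $\mu$.
\end{lemma}

\begin{proof}
For (a), let $e_1,\ldots,e_m$ be an $L_2(\mu)$-orthonormal basis of the span of the $f_j$. If $\|\vartheta\|_\infty\le r/m$, then $\sum_j\vartheta_je_j=\sum_ju_jf_j$ with $\|u\|_1\le\sqrt m\|\vartheta\|_2/r\le1$. This function therefore lies in $\F$.

Give the $\vartheta_j$ independent priors with density $(m/r)\cos^2(\pi m\vartheta_j/(2r))$ on $[-r/m,r/m]$. Each prior has Fisher information $\pi^2m^2/r^2$, and the sample has information $n/\tau^2$ about each coordinate. The van Trees inequality~\cite{GL} bounds the Bayes squared error of a coordinate below by the reciprocal of the sum of these two informations. Sum over $j$ and use Bessel's inequality.

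For (b), the orthogonal projection of $\F$ onto $E$ is convex, and its support function is at least $r$ on unit vectors. Its closure contains the ball of radius $r$, so the projection itself contains the open ball. Choose $f_j\in\F$ whose projections are $r/2$ times an orthonormal basis of $E$. Then $\|\sum_ju_jf_j\|_{L_2}\ge r\|u\|_2/2$. Use the lower bound on the density and apply (a).
\end{proof}

\section{Proof of Proposition~\ref{prop_lower}}\label{app_lower}

\subsection{An extremal network}

Let
\[
\phi(t)=\frac V2\{\sigma(t)-\sigma(-t)\}=\frac V2\tanh\frac t2,\qquad \Phi=\phi^{\circ(L-1)},
\]
where the superscript denotes iteration. The function $\Phi(w^\top x+b)$ is a network with two neurons in each hidden layer. Its first layer has parameters $\pm(w,b)$. All later weight vectors are $\pm(V/2,-V/2)$, and there are no other biases.

\begin{lemma}\label{lem_profile}
The function $\Phi$ is odd and holomorphic on $\{|\im t|<H\}$. Moreover:
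\begin{enumerate}
\item[(a)] $\Phi(t)=\Theta(e^{-t})$ for $\re t>0$, with $\Theta$ holomorphic on the unit disc;
\item[(b)] there is $q_0\ge1$ such that $|\widetilde{\Phi'}(q)|\ge e^{-Hq}$ for all $q\ge q_0$;
\item[(c)] $|\Phi^{(k)}(0)|/k!\ge c\pi^{-k}$ for all odd $k$, with $c=c(V,L)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Holomorphy on the strip follows from~\eqref{eq_im}, as in Appendix~\ref{app_approx}. The identity $\phi(t)=\frac V2\frac{1-e^{-t}}{1+e^{-t}}$ shows that $\phi$ maps the right half-plane holomorphically into itself. So (a) holds with $\Theta(s)=\phi^{\circ(L-2)}(\frac V2\frac{1-s}{1+s})$. By oddness, $\Phi$ is holomorphic off the imaginary axis, and
\begin{equation}\label{eq_decay}
|\Phi'(t)|\le Ce^{-|\re t|}\qquad(|\re t|\ge1).
\end{equation}

For (b), note that $\phi(iH_{j+1})=iH_j$ and that $\phi'$ has no zeros. Hence $\phi^{\circ(L-2)}$ maps a neighborhood of $iH$ conformally onto a neighborhood of $i\pi$, where $\phi$ has a simple pole. Thus $\Phi$ has simple poles at $\pm iH$, with residues of modulus $R>0$. There are no singularities off the imaginary axis, so for some $\eta>0$ these are the only singularities in $\{|\im t|\le H+\eta\}$. By~\eqref{eq_decay}, we may move the contour in $\int_\R\Phi'(t)e^{-iqt}dt$ to $\im t=-H-\eta$. For $q>0$ this gives
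\[
|\widetilde{\Phi'}(q)|=2\pi Rq\,e^{-Hq}+O(e^{-(H+\eta)q}),
\]
which proves (b).

For (c), write $\Phi(iv)=iT^{\circ(L-1)}(v)$, where
\[
T(v)=\frac V2\tan\frac v2=\sum_{j=1,3,5,\ldots}\frac{2Vv}{j^2\pi^2-v^2}.
\]
The Taylor coefficients of $T$ are nonnegative. The linear one is $V/4$, and the one of odd order $k$ is at least $2V\pi^{-k-1}$. So the $k$th coefficient of $T^{\circ(L-2)}\circ T$ is at least $(V/4)^{L-2}\,2V\pi^{-k-1}$.
\end{proof}

The next two lemmas show that a function which is nearly orthogonal to these networks has a small Fourier transform and small moments. They use two familiar devices: the Fourier slice identity for ridge functions~\cite{Candes}, and differentiation with respect to the inner weights~\cite{Mhaskar}.

\begin{lemma}\label{lem_fourier}
Let $W>0$, $a>H/W$ and $\beta\in(0,1)$. There is $C$ such that every unit vector $\nu\in L_2(\X)$ satisfies
\[
\langle A_a\nu,\nu\rangle\le C\delta_W(\nu)^{2\beta},\qquad
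\delta_W(\nu):=\sup_{\|w\|_1\le W,\ b\in\R}\Bigl|\int_\X\Phi(w^\top x+b)\nu(x)dx\Bigr|.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_W(\nu)$, which is bounded uniformly in $\nu$. Given $\omega\in\R^d$, put $q=\max\{q_0,\|\omega\|_1/W\}$ and $w=-\omega/q$. The function $\psi(b)=\int\Phi(w^\top x+b)\nu(x)dx$ satisfies $|\psi|\le\delta$, and $|\psi'(b)|\le Ce^{-|b|}$ by~\eqref{eq_decay}. Fubini's theorem gives
\[
\int_\R\psi'(b)e^{-iqb}db=\widetilde{\Phi'}(q)\,\widetilde\nu(\omega).
\]
Integrating by parts on $[-T,T]$ bounds the modulus of the left side by $(2+2Tq)\delta+Ce^{-T}$. Take $T=\log(e+1/\delta)$, or let $T\to\infty$ if $\delta=0$. The bound is then at most $Cq\delta^\beta$. By Lemma~\ref{lem_profile}(b),
\[
|\widetilde\nu(\omega)|\le C\delta^\beta(1+\|\omega\|_1)e^{H\|\omega\|_1/W}.
\]
Square this and integrate against $e^{-2a\|\omega\|_1}$.
\end{proof}

\begin{lemma}\label{lem_moment}
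Let $N$ refer to $\Fz$. There are $C$ and $\theta>0$, depending only on $V$ and $L$, such that
\[
\Bigl|\int_\X x^\alpha\nu(x)dx\Bigr|\le C^{|\alpha|}N(\nu)^\theta
\]
whenever $\|\nu\|_{L_1}\le1$ and $|\alpha|$ is odd.
\end{lemma}

\begin{proof}
For $u\in\R^d$ with $\|u\|_1\le1$, let $\psi(v)=\int\Phi(vu^\top x)\nu(x)dx$. On $|v|<H/2$ this function is holomorphic and bounded by $\max_{|t|\le H/2}|\Phi(t)|$. On $[0,H/4]$ it is bounded by $N(\nu)$, because $H/4<1\le V$. Lemma~\ref{lem_two} gives $|\psi|\le CN(\nu)^\theta$ on $|v|\le H/4$. Cauchy's estimate and Lemma~\ref{lem_profile}(c) then give
\[
\Bigl|\int(u^\top x)^k\nu(x)dx\Bigr|\le C^kN(\nu)^\theta\qquad(k\text{ odd}).
\]
To pass to monomials, use $k^k/k!\le e^k$ and the polarization identity
\[
x_{j_1}\cdots x_{j_k}=\frac{k^k}{k!}\,\E\Bigl[\xi_1\cdots\xi_k\Bigl(\frac1k\sum_{i=1}^k\xi_ix_{j_i}\Bigr)^k\Bigr],
\]
in which $x_j$ denotes the $j$th coordinate of $x$.
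\end{proof}

\subsection{The three lower bounds}

\emph{Part (a).} For $\Ff$ we have $\delta_V(\nu)\le N(\nu)$. Fix $a>h$ and $\beta\in(0,1)$, and let $E=E_a(n^{-\beta^2})$. By Lemma~\ref{lem_fourier}, unit vectors of $E$ satisfy $N(\nu)\ge cn^{-\beta/2}$. By Lemma~\ref{lem_widom}, $m=\dim E\sim(\beta^2\kappa(a)\log n)^d/d!$. Lemma~\ref{lem_trees}(b) now gives
\[
\M_n(\Ff)\ge\frac m{n/\tau^2+Cm^2n^\beta}\sim\frac{\tau^2m}n.
\]
Let $\beta\uparrow1$ and $a\downarrow h$.

\emph{Part (b).} Let $N$ refer to $\Fa$. Take a unit vector $\nu$ and $\|w\|_1\le V/4$, and put $\psi(b)=\int\Phi(w^\top x+b)\nu(x)dx$. For $|b|\le3V/8$ the network belongs to $\Fa$, so $|\psi(b)|\le N(\nu)$. We extend this bound to larger biases by analytic continuation.

For $b>V/4$, Lemma~\ref{lem_profile}(a) gives $\psi(b)=\Psi(e^{V/4-b})$, where
\[
\Psi(s)=\int_\X\Theta\bigl(se^{-V/4-w^\top x}\bigr)\nu(x)dx.
\]
This function is holomorphic and bounded on $D=\{|s|<e^{-1/32}\}$, uniformly in $w$ and $\nu$. Since $V\ge1$, it is bounded by $N(\nu)$ on $I=[e^{-1/8},e^{-1/16}]$. Lemma~\ref{lem_two} gives $|\Psi|\le CN(\nu)^{\theta_0}$ on $J=[0,e^{-1/8}]$, where $\theta_0$ is an absolute constant. This covers all $b>3V/8$, and oddness of $\Phi$ covers $b<-3V/8$. As $N(\nu)$ is bounded, we conclude that
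\[
\delta_{V/4}(\nu)\le CN(\nu)^{\theta_0}.
\]

Repeat the proof of (a) with $a>4h$ and $E=E_a(n^{-\theta_0\beta^2})$. Unit vectors of $E$ again satisfy $N(\nu)\ge cn^{-\beta/2}$, so
\[
\ell(\Fa)\ge\tau^2(\theta_0\kappa(4h))^d/d!.
\]
Finally, $h\le\pi$, and $a\kappa(a)$ lies between two positive absolute constants on $(0,4\pi]$. Hence $\theta_0\kappa(4h)\ge c_0\kappa(h)$ with $c_0$ absolute.

\emph{Part (c).} Let $E=\{p\in\Pol_k:p(-x)=-p(x)\}$, whose dimension has order $k^d$. Expansion in Legendre polynomials shows that the monomial coefficients of a unit vector $\nu\in E$ have absolute sum at most $C^k$. Lemma~\ref{lem_moment}, applied to $2^{-d/2}\nu$, gives
\[
1=\int\nu^2\le C^kN(\nu)^\theta.
\]
Thus $N(\nu)\ge C_1^{-k}$ for some $C_1>1$. Choose $k=\lfloor\log n/(4\log C_1)\rfloor$ and apply Lemma~\ref{lem_trees}(b) with $r=n^{-1/4}$. \qed

\section{Proof of Proposition~\ref{prop_smooth}}\label{app_smooth}

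The sequence $\bar a_n=(\log n)\max\{1,a_1,\ldots,a_n\}$ increases to infinity and is $n^{o(1)}$. Put
\[
n_k=\min\{n:\bar a_n>2^{k-1}\},\qquad \eta_k=n_k^{-1/4}.
\]
Then $k=o(\log n_k)$, so $\eta_k$ decays faster than every geometric sequence.

Let $\sigma_0$ be a smooth sigmoid equal to $1/2+t/4$ on $[-1,1]$. Let $\chi$ be smooth, compactly supported in $(1,2)$, and equal to one on $[5/4,7/4]$. Define
\[
\sigma(t)=\sigma_0(t)+\sum_{k\ge4}\eta_k\,\chi(2^kt)\cos(8^kt).
\]
The series of derivatives of each order converges uniformly, so $\sigma$ is a smooth sigmoid. It equals $1/2+t/4$ on $[-1,0]$.

Fix $k\ge4$ and $1\le j\le2^k$. Let $b_k$ be a multiple of $2\pi8^{-k}$ nearest to $\frac32 2^{-k}$. Put $t=8^{-k}\pi jx_1+b_k$, where $x_1$ is the first coordinate of $x$. Then $2^kt\in[5/4,7/4]$ on $\X$, and the neurons $\sigma(\pm t)$ are admissible in $\Fa$. Moreover
\[
u:=\tfrac18\{\sigma(t)+\sigma(-t)-2\sigma(0)\}=\tfrac18\eta_k\cos(\pi jx_1).
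\]
This is a combination of first-layer neurons with coefficient norm $1/2$, and $|u|\le1/4$.

For any combination $u$ with these two properties, the neurons $\sigma(\pm u-1/4)$ are admissible in the next layer. The combination
\[
\tfrac14\{\sigma(u-\tfrac14)-\sigma(-u-\tfrac14)\}=u/8
\]
has the same two properties. By induction, $\Fa$ contains the $2^k$ orthogonal functions $8^{1-L}\eta_k\cos(\pi jx_1)$.

Given a large $n$, take $k=\lceil\log_2\bar a_n\rceil$. Then $n_k\le n$, so $\eta_k\ge n^{-1/4}$. Also $\bar a_n\le2^k\le2\bar a_n$. Lemma~\ref{lem_trees}(a) gives, for large $n$,
\[
\M_n(\Fa)\ge\frac{2^k}{n/\tau^2+C4^k\sqrt n}\ge\frac{\tau^2\bar a_n}{2n}\ge\frac{a_n}n.
\]
\qed

\section{Proof of Theorem~\ref{thm_dim}}\label{app_dim}

In this appendix the constants do not depend on $d$.

\subsection{Proof of part (i)}

We sum the Taylor series along each ray after a conformal change of variable, which is a classical summation method. It expresses the remainder as a small multiple of an average of networks with complex inputs.

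Let $h_0$ be given by~\eqref{eq_h0}. The map
\[
\varphi(s)=\frac{2h_0}\pi\log\frac{1+s}{1-s}
\]
takes the unit disc onto $\{|\im z|<h_0\}$. It satisfies $\varphi(0)=0$ and $\varphi(s_0)=1$, where $s_0=\tanh(\pi/(4h_0))$. For $f\in\Ff$ and $x\in\X$, expand
\[
f(\varphi(s)x)=\sum_{j\ge0}P_j(x)s^j,\qquad|s|<1.
\]
The chain rule shows that $P_j\in\Pol_j$. Put $p_f=\sum_{j\le k}P_js_0^j$ and $\rho=\sqrt{s_0}$. By Cauchy's formula,
\[
r_f(x):=f(x)-p_f(x)=\frac1{2\pi i}\oint_{|s|=\rho}f(\varphi(s)x)\Bigl(\frac{s_0}s\Bigr)^{k+1}\frac{ds}{s-s_0}.
\]
For fixed inputs $x_1,\ldots,x_n$, it follows that
\begin{equation}\label{eq_rem}
\E\sup_f\langle\gamma,r_f\rangle_n\le\frac{\rho^{k+1}}{1-\rho}\sup_{|s|=\rho}\E\sup_f\Bigl|\frac1n\sum_i\gamma_if(\varphi(s)x_i)\Bigr|.
\end{equation}

We bound the last expectation layer by layer, as in~\cite{BM}. Fix $s$, and let $R=\max_{|s|=\rho}|\varphi(s)|$. Let $U_l\subset\mathbb C^n$ consist of the vectors $(w^\top o_{l-1}(\varphi(s)x_i))_{i\le n}$, over all $\|w\|_1\le V$ and all admissible earlier layers. The Gaussian maximal inequality gives
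\[
\G(U_1)\le VR\sqrt{2\log(2d)/n}.
\]
By Appendix~\ref{app_approx}, for $l\le L-1$ all coordinates of vectors in $U_l$ lie in the rectangle
\[
\Omega=\{|\re u|\le V\max(R,B),\ |\im u|\le a_0\}.
\]
Let $\Gamma$ be the boundary of the rectangle obtained by moving each side of $\Omega$ outward by $a_0$. For $u\in\Omega$ and every real bias $b$,
\[
\sigma(u+b)=\frac1{2\pi i}\oint_\Gamma\frac{\sigma(\zeta+b)}{\zeta-u}d\zeta,\qquad|\sigma(\zeta+b)|\le B.
\]
For $\zeta\in\Gamma$, the function $g_\zeta(u)=1/(\zeta-u)$ is $a_0^{-2}$-Lipschitz on $\Omega$, and $|g_\zeta(0)|\le1/a_0$. The $\ell_1$ constraint and Lemma~\ref{lem_contr}(b) give
\[
\G(U_{l+1})\le\frac{VB\,\mathrm{length}(\Gamma)}{2\pi}\sup_{\zeta\in\Gamma}\G(g_\zeta(U_l))\le C\{\G(U_l)+n^{-1/2}\}.
\]
Hence $\G(U_L)\le C\sqrt{\log(2d)/n}$. By~\eqref{eq_rem}, Lemma~\ref{lem_lse} applies with $m=\binom{d+k}k$ and $G=C\rho^k\sqrt{\log(2d)/n}$. This proves~\eqref{eq_dim}.

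\subsection{Proof of part (ii)}

\emph{Upper bounds.} For Gaussian noise, $\tau_n=O(\sqrt{\log n})$. We choose $k$ in~\eqref{eq_dim} as follows.

In case (a), take $k=\lceil\log n/\log(1/\rho)\rceil$. Then $\rho^k\le1/n$ and $\binom{d+k}d\le\{e(1+k/d)\}^d=n^{o(1)}$.

In case (b), take $k=\lfloor\eta\log n\rfloor$. For a small enough $\eta>0$ and large $n$, we have $\binom{d+k}k\le\{e(1+d/k)\}^k\le n^{1/4}$. At the same time $\rho^k\le Cn^{-\eta\log(1/\rho)}$.

In case (c), take $k=0$.

\emph{Lower bounds.} It is enough to treat $\M_n(\Fz)$. Let $S\subset\{1,\ldots,d\}$ have odd size $k$, and let $x_S$ be the product of the coordinates of $x$ indexed by $S$. Apply Lemma~\ref{lem_moment} to $\nu=2^{-d}x_S$. Since $\int x_S\nu=3^{-k}$, there is $f\in\Fz$ with
\[
\int fx_S\,d\mu\ge e^{-C_2k},\qquad C_2=C_2(V,L)>0.
\]
Average over sign changes of the input:
\[
f_S(x)=\E\Bigl[\prod_{j\in S}\xi_j\cdot f\bigl(\operatorname{diag}(\xi_1,\ldots,\xi_d)\,x\bigr)\Bigr].
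\]
The class $\Fz$ is convex, symmetric and invariant under these sign changes, so $f_S\in\Fz$. The averaging preserves $\int fx_S\,d\mu$, so $\|f_S\|\ge e^{-C_2k}$. The function $f_S$ is odd in each coordinate in $S$ and even in the others. Therefore distinct sets $S$ give orthogonal functions. By Lemma~\ref{lem_trees}(a),
\begin{equation}\label{eq_lowdim}
\M_n(\Fz)\ge\frac m{n/\tau^2+\pi^2m^2e^{2C_2k}}\qquad\text{for odd }k\le d\text{ and }1\le m\le\binom dk.
\end{equation}

For (a), take $k=m=1$. For (b) and (c), let $k$ be an odd integer with $k=\eta\log n+O(1)$, and use $\binom dk\ge(d/k)^k$.

In case (b), choose $\eta$ so small that $d/k\ge e$ for large $n$ and $2\eta(1+C_2)<1$. With $m=\lfloor e^k\rfloor$, inequality~\eqref{eq_lowdim} gives $\M_n(\Fz)\ge cn^{-1+\eta}$.

In case (c), fix any $\eta\in(0,1/(2C_2))$. Then $\binom dk\ge n$ for large $n$. With $m=\lfloor\sqrt n\,e^{-C_2k}\rfloor$, inequality~\eqref{eq_lowdim} gives $\M_n(\Fz)\ge cn^{-1/2-C_2\eta}$. Since $\eta$ is arbitrary, the proof is complete. \qed

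\end{document}
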